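\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\Top}{\mathsf{Top}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}

\title{Streaming Attention Approximation in Sublinear Space without Bounded Entries: Tight Bounds for Tied Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

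\begin{document}
\maketitle

\begin{abstract}
Long contexts make memory a main cost of attention in Large Language Models (LLMs). Addanki, Li, Song and Yang proposed to save memory by recovering only a $k$-sparse approximation of each column of the attention output. Their algorithm needs bounded entries, and the best general streaming bounds proved since then become linear in the context length $n$ once the attention scores reach $\log n$.

We remove the bound on the entries for tied self-attention, where $Q=K$ and all keys have the same norm, and we determine the space complexity. For nonnegative values, in every dimension and at every temperature, five passes give an $\ell_2/\ell_2$ sparse approximation with relative error $1+\epsilon$ and no additive error. When $d$, $k$ and $1/\epsilon$ are $n^{o(1)}$, the space is $n^{\sqrt3/2+o(1)}$ without a mask and $n^{8/9+o(1)}$ with the causal mask. Both exponents are optimal, even for algorithms that make $n^{o(1)}$ passes. We also find the optimal exponent as a function of $k/\epsilon$. Linear space is necessary if there is only one pass, if $Q$ and $K$ are untied, or if the same guarantee is required for signed values. The main tool is an inequality for Gaussian kernels, proved by an entropy argument, which limits how much a token can receive from keys that the rest of the context ignores.
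\end{abstract}

\section{Introduction}

Large Language Models (LLMs) such as GPT-4 \cite{gpt4} and Llama \cite{llama} are now asked to read whole books and code bases. They are built on attention \cite{vsp17}, in which every token is compared with every other token. The usual implementation keeps all $n$ keys and values in memory, and this limits the length of the context.

Addanki, Li, Song and Yang \cite{alsy23} asked whether attention can be approximated in $o(n)$ space. The output has $n$ rows, so they asked only for a sparse approximation of each column. Their algorithm uses $kn^{o(1)}$ space at fixed accuracy. It makes one pass for cross attention and two passes for self-attention. It rests on the low-rank approximation of Alman and Song \cite{as23}, so it needs dimension $O(\log n)$ and bounded entries, and it has an additive error.

Later work has explained the role of the bound on the entries. If keys and queries have norm $r$, then the space needed to answer attention queries grows like $e^{r^2(1\pm o(1))}$ \cite{lak26,cfi26}. Without a bound, one pass needs linear space \cite{ho25}. But a token can single out one of $n$ keys only when the scores differ by about $\log n$. Thus the general algorithms stop saving memory at the point where attention becomes selective. This is also the point where a sparse output is most natural. We study the following question.

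\begin{center}
{\it Can the large entries of the attention output be recovered in $o(n)$ space\\ with no bound on the entries or on the dimension?}
\end{center}

For unrelated $Q$ and $K$ the answer is no (Theorem~\ref{thm:necessary}). We therefore consider tied queries and keys.

\begin{definition}[Tied Self-Attention]\label{def:tied}
Let $K,V\in\R^{n\times d}$, where all rows of $K$ have the same Euclidean norm, and let $Q=K$. The common norm is arbitrary. The output is $D^{-1}AV$, where
\begin{itemize}
\item in the \emph{unmasked} case, $A:=\exp(QK^\top/d)$, with $\exp$ applied to each entry;
\item in the \emph{causal} case, $A$ is the same matrix with the entries above the diagonal set to zero;
\item $D:=\diag(A\mathbf 1_n)$.
\end{itemize}
\end{definition}

This is attention with a Gaussian kernel of arbitrary bandwidth. It is the basic model in the mathematical study of transformers \cite{glpr23}, and our algorithm applies equally to the tied $L_2$ attention of \cite{kpm21}. Write $\tail_k(y):=\min_{k\text{-sparse }y'}\|y-y'\|_2$.

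\begin{definition}[Streaming Sparse Attention with Relative Error]\label{def:problem}
The tokens $(Q_{j,*},K_{j,*},V_{j,*})$ arrive in the order $j=1,\dots,n$ in each pass. Given $k\ge1$, $\epsilon\in(0,1]$ and a column $v$ of $V$, let $y:=D^{-1}Av$. The goal is to output a $k$-sparse $T\in\R^n$ with
\begin{align}\label{eq:goal}
\|T-y\|_2\le(1+\epsilon)\tail_k(y).
\end{align}
\end{definition}

This is the guarantee of \cite{alsy23} without its additive term. Evaluating the queries block by block solves the problem with $p$ passes and $O((n/p+k)d)$ space. The question is whether the product of passes and space can be sublinear.

\subsection{Our Result}

\begin{theorem}[Main Result, informal version of Theorems~\ref{thm:formal} and~\ref{thm:lower}]\label{thm:informal}
Consider tied self-attention with $v\ge0$ and $k/\epsilon=n^{o(1)}$. Let
\begin{align*}
\mu_0:=\sqrt3/2\approx0.866\quad\text{(unmasked)},\qquad \mu_0:=8/9\approx0.889\quad\text{(causal)}.
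\end{align*}
\begin{itemize}
\item For every $d$, Algorithm~\ref{alg:main} achieves \eqref{eq:goal} with probability $0.99$, using five passes and $dn^{\mu_0+o(1)}$ space. The space does not depend on the size of the entries.
\item For $d\ge C\log^3n$, where $C$ is an absolute constant, every $p$-pass algorithm needs $\Omega(n^{\mu_0}/p)$ bits.
\end{itemize}
\end{theorem}

The formal theorems cover larger $k/\epsilon$ as well. For $k/\epsilon=n^\kappa$ the optimal exponent is
\begin{align*}
\frac{\kappa+\sqrt{3+2\kappa}}2\quad\text{(unmasked)},\qquad\frac{4+3\kappa+2\sqrt{4+6\kappa}}9\quad\text{(causal)},
\end{align*}
until both expressions reach $1$ at $\kappa=3-2\sqrt2$. The upper and lower bounds agree up to a factor $d\poly(\log n)$.

None of the three restrictions (several passes, tied queries, nonnegative values) can simply be dropped, by Theorem~\ref{thm:necessary}. Two of them can be relaxed, by Corollary~\ref{cor:general}. The scores may differ from tied scores by $o(\log n)$, and for signed values the extra error is controlled by the tail of $D^{-1}A|v|$.

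Here is the idea. Importance sampling finds a large output unless that output comes from keys to which the other tokens pay little attention. Such a key can hide near a large cluster, which dilutes the key's own output, and still dominate a token on the far side of it. Lemma~\ref{lem:transfer} bounds this effect. Hidden keys that together produce a large output must also produce a signal of a definite size at their own locations. A random Fourier sketch detects that signal, and a second round of sampling collects the keys. The exponents arise from balancing the costs of the two rounds. The lower bound consists of one cluster surrounded by as many hidden keys as this balance allows.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:preli} fixes notation and proves the tools, including Lemma~\ref{lem:transfer}. Section~\ref{sec:analysis} gives the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

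\section{Related Work}\label{sec:related}

Three lines of work are close to this paper.

\paragraph{Attention Theory}
Alman and Song \cite{as23} showed that attention with $d=O(\log n)$ and entries $o(\sqrt{\log n})$ can be approximated in almost linear time, and that larger entries make it hard under SETH. Kernel density estimation gives subquadratic algorithms for Gaussian kernel sums, for products of kernel matrices with nonnegative vectors, and for attention \cite{cs17,bimw21,zhdk23}. These algorithms aim to save time, and their data structures have at least linear size when densities can be as small as $1/n$. For a single key, Lemma~\ref{lem:transfer} is a Harnack-type estimate in the spirit of Hamilton's gradient estimate for the heat equation \cite{ham93}. To handle many keys we trade mutual information against conditional variance, an idea familiar from correlation rounding \cite{rt12}.

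\paragraph{Streaming Algorithm}
Sparse recovery with an $\ell_2/\ell_2$ guarantee is well understood when the stream updates the vector linearly \cite{ccf02,ns19}. In attention, a new token changes all $n$ outputs nonlinearly. The closest earlier work is \cite{alsy23}, which introduced the problem and made the updates linear by a low-rank factorization. Where that factorization exists, their algorithm uses much less space than ours. Heavy attention scores and samplers have been studied for polynomial and linear attention \cite{kbkw24,sxz25}. Our algorithm uses random Fourier features \cite{rr07}, the median of means as in \cite{ams99}, and a sampler that keeps the heaviest items exactly, as in \cite{dlt07}.

\paragraph{Memory for Long Contexts}
Haris and Onak \cite{ho25} proved linear one-pass lower bounds for attention. Kochetkova et al.\ \cite{ksh25} compressed the key-value cache by discrepancy theory. Liberty, Andoni and Kleiner \cite{lak26} and Chen et al.\ \cite{cfi26} obtained nearly tight bounds, which are exponential in the score bound. These works answer arbitrary queries after one pass. We ask only for the large outputs and allow a few passes. For tied attention, this removes the dependence on the score bound.

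\section{Preliminary}\label{sec:preli}

\paragraph{Notations.}
We assume that $n$ exceeds an absolute constant and put $\ell:=\lceil\log_2n\rceil+1$. The notation $\wt O$ hides powers of $\ell$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $J\subseteq[n]$, $z_J$ is the vector $z$ with the entries outside $J$ set to zero. Entropy $H$, mutual information $I$ and divergence $\KL$ use natural logarithms. Upper bounds count words that hold one real number; Remark~\ref{rem:bits} treats finite precision.

\subsection{Gaussian Form of Attention}

Put $x_j:=K_{j,*}/\sqrt{2d}$ and $G_{ij}:=\exp(-\|x_i-x_j\|_2^2)$. Since the norms are equal, $\exp(QK^\top/d)$ is a scalar multiple of $G$. The matrix $G$ is positive semidefinite, with positive entries and unit diagonal. Our upper bound holds for arbitrary points $x_1,\dots,x_n$.

\begin{definition}\label{def:quantities}
Let $N(i):=[n]$ in the unmasked case and $N(i):=[i]$ in the causal case. Define
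\begin{itemize}
\item the degree $D_i:=\sum_{j\in N(i)}G_{ij}$ and the unmasked degree $\ov D_i:=\sum_{j\in[n]}G_{ij}$;
\item the attention weight $P_{ij}:=G_{ij}/D_i$ for $j\in N(i)$, and $P_{ij}:=0$ otherwise;
\item the neighbor degree $\Gamma_j:=\exp(\sum_lP_{jl}\ln\ov D_l)$ and the popularity $c_j:=D_j/\Gamma_j$.
\end{itemize}
\end{definition}

Thus $y=Pv$, and $D_j,\ov D_j,\Gamma_j\in[1,n]$. In the unmasked case, Jensen's inequality shows that $c_j$ is a lower bound on the total attention $\sum_lP_{lj}$ paid to key $j$.

\begin{definition}[Exponents]\label{def:exponents}
Let $\kappa:=\min\{\log_n(k/\epsilon),\,3-2\sqrt2\}$. Define
\begin{align*}
u:=\frac{\sqrt{3+2\kappa}-1}2\ \text{ (unmasked)},\qquad u:=\frac{\sqrt{4+6\kappa}-1}3\ \text{ (causal)},\qquad\mu:=1+\kappa-u^2.
\end{align*}
\end{definition}

Direct calculation gives $1/3\le u\le\sqrt2-1$ and
\begin{align}\label{eq:balance}
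2\mu=1+2u+\kappa\ \text{ (unmasked)},\qquad3\mu=2+2u+\kappa\ \text{ (causal)}.
\end{align}
As $\kappa$ goes from $0$ to $3-2\sqrt2$, the exponent $\mu$ increases from $\mu_0$ to $1$. In particular $2\mu\ge1+2u+\kappa$ in both cases.

\subsection{Sketching and Sampling}

\begin{lemma}[Fourier Sketch, after \cite{rr07}]\label{lem:fourier}
For a fixed $a\in\R^n$, there is a linear sketch of the pairs $(x_j,a_j)$ that uses $O(Sd)$ words, where $S\ge\ell^2$, and has the following property. Given $x_j$, it returns in $\wt O(Sd)$ time an estimate of $(Ga)_j$. With probability $1-1/n$, all $n$ estimates have error $O(\sqrt{\ell\, a^\top Ga/S})$.
\end{lemma}
\begin{proof}
Draw $S$ independent vectors $\omega\sim\mathcal N(0,2I_d)$ and maintain $f(\omega):=\sum_ja_je^{\mathrm i\langle\omega,x_j\rangle}$ for each. The real part of $f(\omega)e^{-\mathrm i\langle\omega,x_j\rangle}$ has mean $(Ga)_j$ and second moment at most $\E|f(\omega)|^2=a^\top Ga$. Split the $S$ vectors into $\Theta(\ell)$ groups and take the median of the group means.
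\end{proof}

\begin{definition}[Sampler]\label{def:sampler}
Let $v,w\in\R_{\ge0}^n$. The procedure $\textsc{Sample}(w)$ returns a $2S$-sparse vector $\wt v\ge0$, together with the points in its support.
\begin{itemize}
\item It keeps the $S$ keys of largest weight $w_j$ and sets $\wt v_j:=v_j$ for them.
\item Let $W$ be the total weight of the other keys. If $W>0$, it draws $S$ of them independently, with probabilities $w_j/W$. Each draw of $j$ adds $v_jW/(Sw_j)$ to $\wt v_j$.
\end{itemize}
\end{definition}

This takes one pass and $O(Sd)$ words: keys that leave a heap of size $S$ are fed to $S$ weighted reservoir samplers.

\begin{lemma}\label{lem:sampler}
The output of $\textsc{Sample}(w)$ satisfies the following.
\begin{itemize}
\item {\bf Part 1.} $\E\wt v\le v$ entrywise, and $W\le\sum_{j\notin X}w_j$ for every set $X$ of size at most $S$.
\item {\bf Part 2.} Suppose that $P_{ij}v_j\le\lambda w_j$ for all $j\in J$, and let $m:=(Pv_J)_i>0$. Then $(P\wt v)_i\ge m/4$, except with probability at most $\exp(-mS/(16\lambda W))$.
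\end{itemize}
\end{lemma}
\begin{proof}
Part 1 follows from the definition. Part 2 is clear if the kept keys of $J$ contribute at least $m/2$. Otherwise, the draws that land in $J$ contribute a sum of $S$ independent variables in $[0,\lambda W/S]$, with total mean at least $m/2$. Apply the Chernoff bound.
\end{proof}

\subsection{A Transfer Inequality}

We say that a key $j$ is \emph{hidden for $i$} if $P_{ij}\ge n^uc_j$. Such a key matters much more to token $i$ than its popularity suggests.

\begin{lemma}[Transfer Inequality]\label{lem:transfer}
Suppose that
\begin{itemize}
\item $u\in[1/3,1]$ and $F:=n^{(1-u^2)/2}$;
\item $b\in\R^n_{\ge0}$ is nonzero, and every key in its support is hidden for $i$.
\end{itemize}
Then
\begin{align*}
(Pb)_i\le F\cdot\max_{j:\,b_j>0}\frac{(Gb)_j}{D_j}.
\end{align*}
In particular, $P_{ij}\le F/D_j$ for every key $j$ that is hidden for $i$.
\end{lemma}

\begin{proof}
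We use the data processing inequality and the Gibbs inequality $\ln\E_\nu e^f\ge\E_\pi f-\KL(\pi\|\nu)$; see \cite{ct06}. All norms in this proof are Euclidean.

Translate the points so that $x_i=0$. Hidden keys lie in $N(i)$. Hence $\Sigma:=\sum_jb_je^{-\|x_j\|^2}$ equals $D_i(Pb)_i$. Define a Markov chain $J\to A\to B$ on $[n]$ by
\begin{align*}
\Pr[J=j]=\nu_j:=\frac{b_je^{-\|x_j\|^2}}\Sigma,\qquad\Pr[A=l\mid J]=P_{Jl},\qquad\Pr[B=l\mid A]=\frac{G_{Al}}{\ov D_A}.
\end{align*}
Put $X:=x_J$, $Y:=x_A$, $Z:=x_B$, and
\begin{align*}
\alpha:=\ln(Pb)_i-\E\ln\frac{(Gb)_J}{D_J},\qquad\beta:=\E\ln\frac{P_{iJ}}{c_J}.
\end{align*}
By assumption $\beta\ge u\ln n$. It therefore suffices to prove
\begin{align}\label{eq:tangent}
\alpha+u\beta\le\tfrac12(1+u^2)\ln n,
\end{align}
since this gives $\alpha\le\ln F$.

{\bf Step 1. Degrees as entropies.}
We have $\ln D_J=-\ln P_{JA}-\|X-Y\|^2$, and a similar identity for $\ov D_A$. Put $r^2:=\E\|Y\|^2$ and $s^2:=\E\|Y-Z\|^2$. Taking expectations gives
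\begin{align}\label{eq:psi}
\Psi:=\E\ln D_J+\E\|X\|^2=H(A\mid J)-r^2+2\E\langle X,Y\rangle,\qquad\E\ln\ov D_A=H(B\mid A)-s^2.
\end{align}
Since $\E\ln\Gamma_J=\E\ln\ov D_A$ and $\ln P_{iJ}=-\|X\|^2-\ln D_i$, it follows that
\begin{align}\label{eq:beta}
\beta=-\ln D_i-\Psi+H(B\mid A)-s^2.
\end{align}

{\bf Step 2. The keys see each other.}
Expanding the square in $G$ gives
\begin{align*}
(Gb)_j=\Sigma\, e^{-\|x_j\|^2}\sum_{j'}\nu_{j'}e^{2\langle x_j,x_{j'}\rangle}.
\end{align*}
Let $R$ be either $A$ or $B$, and let $J'$ be a conditionally independent copy of $J$ given $R$. Then $J'$ has law $\nu$, and
\begin{align*}
\E\langle x_J,x_{J'}\rangle=\E\|\E[X\mid R]\|^2,\qquad I(J;J')\le I(J;R).
\end{align*}
Apply the Gibbs inequality with $\pi$ equal to the law of $J'$ given $J=j$, and average over $j\sim\nu$. The divergences average to $I(J;J')$, so
\begin{align*}
\E\ln(Gb)_J\ge\ln\Sigma-\E\|X\|^2+2\E\|\E[X\mid R]\|^2-I(J;R).
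\end{align*}
Equivalently,
\begin{align}\label{eq:alpha}
\alpha\le-\ln D_i+\Psi-2\E\|\E[X\mid R]\|^2+I(J;R).
\end{align}
Let $M:=\E[X\mid A]$ and $M':=\E[X\mid B]$. The Markov property gives $M'=\E[M\mid B]$. With $p^2:=\E\|M'\|^2$ and $q^2:=\E\|M-M'\|^2$, we thus have $\E\|M\|^2=p^2+q^2$.

{\bf Step 3. Conditioning on $B$.}
Add \eqref{eq:beta} to \eqref{eq:alpha} with $R=B$. We obtain
\begin{align}\label{eq:first}
\alpha+\beta\le I(J;B)+H(B\mid A)-2p^2-s^2\le\ln n-2p^2-s^2,
\end{align}
where the first step uses $D_i\ge1$, and the second uses $I(J;B)\le I(A;B)$ and $H(B)\le\ln n$.

{\bf Step 4. Conditioning on $A$.}
The vector $Z$ is a function of $B$, so $\E\langle M-M',Z\rangle=0$. By Cauchy--Schwarz,
\begin{align*}
\E\langle X,Y\rangle=\E\langle M,Y\rangle=\E\langle M',Y\rangle+\E\langle M-M',Y-Z\rangle\le pr+qs.
\end{align*}
We have $A\in N(J)\subseteq N(i)$. The Gibbs inequality for the uniform distribution on $N(i)$ therefore gives $H(A)-r^2\le\ln D_i$. Also $H(A)\le\ln n$ and $D_i\ge1$. Hence
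\begin{align*}
H(A)-r^2-\ln D_i\le\delta:=\min\{0,\ln n-r^2\}.
\end{align*}
Now use \eqref{eq:alpha} with $R=A$, the formula \eqref{eq:psi}, and $H(A\mid J)+I(J;A)=H(A)$. This gives
\begin{align}\label{eq:second}
\alpha\le\delta+2pr+2qs-2p^2-2q^2\le\delta+2pr-2p^2+s^2/2.
\end{align}

{\bf Step 5. Combining the two bounds.}
We have
\begin{align*}
\alpha+u\beta
\le&~u\ln n+(1-u)\delta+2(1-u)pr-2p^2+\tfrac12(1-3u)s^2\\
\le&~u\ln n+(1-u)\delta+\tfrac12(1-u)^2r^2\\
\le&~u\ln n+\tfrac12(1-u)^2\ln n.
\end{align*}
The first step is $u$ times \eqref{eq:first} plus $1-u$ times \eqref{eq:second}. The second uses $u\ge1/3$ and maximizes over $p$. The third holds because the expression is nondecreasing in $r^2$ up to $r^2=\ln n$ and nonincreasing afterwards. This proves \eqref{eq:tangent}. The last claim of the lemma is the case where $b$ is a standard basis vector.
\end{proof}

\subsection{Energy and Mass Bounds}

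The next lemma shows that a small tail forces the sampling weights to be small. Let $\Top$ be the set of the $k$ largest entries of $y$.

\begin{lemma}\label{lem:mass}
Let $v\ge0$, $y=Pv$, $\tau=\tail_k(y)$ and $z_j:=v_j/D_j$. Then $z\le y$ entrywise, and the following hold.
\begin{itemize}
\item {\bf Part 1.} For $J=[n]\setminus\Top$, we have $z_J^\top Gz_J\le4\ell\tau^2$.
\item {\bf Part 2.} In the unmasked case, $\sum_{j:\,D_j\ge2k\ell}v_jc_j\le2e\ell\sqrt n\,\tau$.
\item {\bf Part 3.} Let $2k\le S\le n$, and let $X\supseteq\Top$ be the set of the $S$ largest entries of $y$. In both cases, $\sum_{j\notin X}v_jc_j=O(\ell^4n\tau/\sqrt S)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $y_j\ge P_{jj}v_j=z_j$. We first record two inequalities.

Let $J$ be a set on which the degrees are within a factor $2$ of each other. For any two tokens $j,j'$, either $j'\in N(j)$ or $j\in N(j')$. Therefore
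\begin{align}\label{eq:energy}
z_J^\top Gz_J\le2\sum_{j\in J}z_j\sum_{j'\in J\cap N(j)}\frac{G_{jj'}v_{j'}}{D_{j'}}\le4\sum_{j\in J}z_jy_j.
\end{align}

Next, draw $l$ with probability $P_{jl}$. The variable $\ln\ov D_l$ is nonnegative, with mean $\ln\Gamma_j\le\ln n$. By Markov's inequality it is at most $1+\ln\Gamma_j$ with probability at least $1/(1+\ln n)\ge1/\ell$. That is,
\begin{align}\label{eq:neighbors}
\sum_{l:\,\ov D_l\le e\Gamma_j}G_{jl}\ge D_j/\ell.
\end{align}

{\bf Proof of Part 1.}
Split $[n]\setminus\Top$ into at most $\ell$ dyadic classes of degree. For each class $J$, \eqref{eq:energy} gives $z_J^\top Gz_J\le4\|y_J\|_2^2$. Since $G$ is positive semidefinite, the quadratic form of a sum of $\ell$ vectors is at most $\ell$ times the sum of their quadratic forms.

{\bf Proof of Part 2.}
If $D_j\ge2k\ell$, then removing $\Top$ from the sum in \eqref{eq:neighbors} loses at most $k\le D_j/(2\ell)$. In the unmasked case $P_{lj}=G_{jl}/\ov D_l$, so $\sum_{l\notin\Top}P_{lj}\ge c_j/(2e\ell)$. Multiply by $v_j$, sum over $j$, and use $\sum_{l\notin\Top}y_l\le\sqrt n\,\tau$.

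{\bf Proof of Part 3.}
For $j\notin X$ we have $y_j\le\tau/\sqrt{S-k}\le2\tau/\sqrt S$. Split $[n]\setminus X$ into at most $\ell^2$ classes $J$, on each of which $D_j\in[D_*,2D_*)$ and $\Gamma_j\in[\Gamma_*,2\Gamma_*)$. Fix a class, and let $\chi$ be the indicator vector of $\{l:\ov D_l\le2e\Gamma_*\}$. Then
\begin{align*}
\Big(\frac{\|z_J\|_1D_*}\ell\Big)^2\le(z_J^\top G\chi)^2\le(z_J^\top Gz_J)(\chi^\top G\chi)\le\frac{8\tau\|z_J\|_1}{\sqrt S}\cdot2e\Gamma_*n,
\end{align*}
where the first step is \eqref{eq:neighbors}, the second is Cauchy--Schwarz, and the third uses \eqref{eq:energy} and the definition of $\chi$. Since $v_jc_j=z_jD_j^2/\Gamma_j\le4z_jD_*^2/\Gamma_*$, the class contributes $O(\ell^2n\tau/\sqrt S)$.
\end{proof}

\section{Analysis}\label{sec:analysis}

\begin{algorithm}[!ht]
\caption{Five-pass sparse approximation of $y=D^{-1}Av$ for tied self-attention and $v\ge0$.}\label{alg:main}
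\begin{algorithmic}[1]
\Procedure{SparseAttention}{$x_1,\dots,x_n\in\R^d$, $v\in\R^n_{\ge0}$, $k$, $\epsilon$} \Comment{Theorem~\ref{thm:formal}}
\State $S\gets\lceil\ell^5n^\mu\rceil$, $\Delta\gets n^{1/4}$, $\rho\gets\ell^4/\Delta$
\State If $S\ge n$, store the input and return the $k$ largest entries of $y$
\State {\bf /* Pass 1: uniform sample */}
\State Store each token in $U$ independently with probability $\rho$
\State Whenever token $j$ is read in a later pass, compute
\Statex \hspace{4em} $\wt D_j\gets\rho^{-1}\sum_{l\in U\cap N(j)}G_{jl}$, \quad $\wh D_j\gets\max\{\wt D_j,2\Delta\}$, \quad $a_j\gets v_j/\wh D_j$
\State Call $j$ \emph{dense} if $\wt D_j\ge2\Delta$
\State {\bf /* Pass 2: sketch */}
\State Compute $\ov D_l$ for every $l\in U$
\State Keep the set $J_0$ of the $S$ keys with largest $a_j$ in a heap
\State Add every key that is not kept to a Fourier sketch of $a':=a_{[n]\setminus J_0}$ \Comment{Lemma~\ref{lem:fourier}}
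\State $\zeta\gets\min_{j\in J_0}a_j$
\State {\bf /* Pass 3: sample the keys */}
\For{$j=1\to n$}
\State $\wh c_j\gets\wt D_j\exp\big(-(\rho\wt D_j)^{-1}\sum_{l\in U\cap N(j)}G_{jl}\ln\ov D_l\big)$ if $j$ is dense, else $\wh c_j\gets0$
\State $\wh g_j\gets$ the sketch's estimate of $g_j:=(Ga')_j$
\State Feed $w_j:=a_j+v_j\wh c_j$ to $\textsc{Sample}(w)$
\State For $r=0,\dots,\ell-1$, feed $w^{(r)}_j:=a'_j\cdot\mathbf 1[\wh g_j\ge2^r\zeta]$ to $\textsc{Sample}(w^{(r)})$
\EndFor
\State $\wt v\gets v_{J_0}+{}$the sum of the outputs of the $\ell+1$ samplers
\State {\bf /* Pass 4: choose candidates */}
\State Store the set $\mathcal C$ of the $S$ tokens with largest score $\sigma_i:=\wh D_i^{-1}\sum_{j\in N(i)}G_{ij}\wt v_j$
\State {\bf /* Pass 5: evaluate the candidates */}
\State Compute $y_i$ for every $i\in\mathcal C$, and return the $k$ largest of these entries as $T$
\EndProcedure
\end{algorithmic}
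\end{algorithm}

We now state and prove the upper bound.

\begin{theorem}[Main Result, formal version of the upper bound in Theorem~\ref{thm:informal}]\label{thm:formal}
Suppose that
\begin{itemize}
\item $x_1,\dots,x_n\in\R^d$ are arbitrary, and $P$ is the unmasked or causal matrix of Definition~\ref{def:quantities};
\item $v\in\R^n_{\ge0}$ and $y=Pv$;
\item $k\ge1$, $\epsilon\in(0,1]$, and $\mu$ is as in Definition~\ref{def:exponents}.
\end{itemize}
Then Algorithm~\ref{alg:main} makes at most five passes, uses $\wt O(dn^\mu)$ words and $\wt O(dn^{1+\mu})$ time, and outputs a $k$-sparse vector $T$. With probability at least $0.99$,
\begin{itemize}
\item it evaluates every nonzero entry $y_i\ge\sqrt{\epsilon/k}\,\tail_k(y)$;
\item $\|T-y\|_2^2\le(1+\epsilon)\tail_k(y)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
The cases $S\ge n$ and $v=0$ are immediate, so we exclude them. Then $\mu<1$, $k/\epsilon=n^\kappa$ and $k\le n^{0.18}$. Put
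\begin{align*}
\tau:=\tail_k(y),\qquad\theta:=\sqrt{\epsilon/k}\,\tau=n^{-\kappa/2}\tau,\qquad F:=n^{(1-u^2)/2}.
\end{align*}
Since $n^\mu=n^\kappa F^2$, we have
\begin{align}\label{eq:scale}
\frac\tau{\sqrt S}\le\frac\theta{F\ell^{5/2}}.
\end{align}

Suppose first that $\tau=0$. Then $y$ is $k$-sparse, and so is $v$, because $v_j\le D_jy_j$. Hence $J_0$ contains the support of $v$, and $\wt v$ has the same support as $v$. So $\sigma_i>0$ exactly when $y_i>0$, and $T=y$. From now on $\tau>0$.

{\bf Proof of Space and Time.}
With probability $1-o(1)$ we have $|U|\le2\ell^4n^{3/4}\le S$. The algorithm aborts if $|U|>S$. It stores $O(\ell S)$ points and $S$ frequencies. In each pass, a token costs $\wt O(d)$ time per stored object.

{\bf Proof of the Degree Estimates.}
By Bernstein's inequality, with probability $1-o(1)$, every $j$ satisfies
\begin{align*}
|\wt D_j-D_j|&=O(\ell^{-3/2})(D_j+\Delta),\\
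\Big|\rho^{-1}\sum_{l\in U\cap N(j)}G_{jl}\ln\ov D_l-D_j\ln\Gamma_j\Big|&=O(\ell^{-1/2})(D_j+\Delta).
\end{align*}
Fix such a sample $U$. Then
\begin{itemize}
\item every dense $j$ has $D_j\ge\Delta$, and $\wh D_j$ and $\wh c_j$ are within a factor $2$ of $D_j$ and $c_j$;
\item every other $j$ has $D_j\le3\Delta$ and $\wh D_j=2\Delta$.
\end{itemize}
In particular, for all $j$,
\begin{align}\label{eq:degree}
D_j/2\le\wh D_j\le2\Delta D_j,\qquad a_j\le2z_j\le2y_j.
\end{align}

{\bf Proof of the Sketch Estimates.}
At least $S/2$ keys of $J_0$ lie outside $\Top$, and each has $y_j\ge\zeta/2$. Hence $\zeta\le3\tau/\sqrt S$. All entries of $a'$ are at most $\zeta$. Split $a'$ into its parts inside and outside $\Top$. The triangle inequality for the seminorm defined by $G$, Part 1 of Lemma~\ref{lem:mass}, and $k^2\le S$ give
\begin{align}\label{eq:aenergy}
a'^\top Ga'\le(k\zeta+4\sqrt\ell\,\tau)^2=O(\ell\tau^2).
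\end{align}
By Lemma~\ref{lem:fourier} and \eqref{eq:scale}, with probability $1-o(1)$ we have $|\wh g_j-g_j|=O(\theta/(F\ell^{3/2}))$ for all $j$. Fix such a sketch.

{\bf Proof of Coverage.}
Fix $i$ with $y_i\ge\theta$. We show that
\begin{align}\label{eq:coverage}
(P\wt v)_i\ge\theta/24\qquad\text{with probability at least }1-n^{-2}.
\end{align}
If $\zeta=0$, then $v=v_{J_0}$ and this is clear. Otherwise $0<\zeta\le\theta/(32F\ell)$ by \eqref{eq:scale}. So there is an integer $r\ge0$ such that $t:=2^r\zeta$ satisfies
\begin{align*}
\frac\theta{32F\ell}\le t\le\frac\theta{16F\ell}.
\end{align*}
Then $|\wh g_j-g_j|\le t/2$ for all $j$. Partition the keys outside $J_0$ into three sets:
\begin{itemize}
\item $J_1$ contains the keys that are not dense or not hidden for $i$;
\item $J_2$ contains the dense hidden keys with $g_j>2t$;
\item $J_3$ contains the dense hidden keys with $g_j\le2t$.
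\end{itemize}

\emph{The set $J_3$ contributes little.}
Split $J_3$ into at most $\ell$ dyadic classes of degree, and let $b$ be the restriction of $v$ to one class. For $j,j'$ in the class, $b_{j'}=a'_{j'}\wh D_{j'}\le4a'_{j'}D_j$. Hence $(Gb)_j/D_j\le4g_j\le8t$. Lemma~\ref{lem:transfer} gives $(Pb)_i\le8tF$. Summing over the classes,
\begin{align*}
(Pv_{J_3})_i\le8tF\ell\le\theta/2.
\end{align*}
So one of $J_0,J_1,J_2$ contributes at least $\theta/6$ to $y_i$. If it is $J_0$, then \eqref{eq:coverage} holds. For each of $J_1$ and $J_2$ we exhibit a sampler to which Part 2 of Lemma~\ref{lem:sampler} applies with $\lambda W/S=O(\theta/\ell^3)$. This proves \eqref{eq:coverage}.

\emph{The set $J_1$ is covered by $\textsc{Sample}(w)$.}
If $j$ is not dense, then $P_{ij}v_j\le v_j=2\Delta a_j$. If $j$ is dense and not hidden, then $P_{ij}v_j\le2n^uv_j\wh c_j$. Since $\Delta\le n^u$, we may take $\lambda=2n^u$.

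By \eqref{eq:degree}, $\sum_{j\notin\Top}a_j\le2\sqrt n\,\tau$. Dense keys have $D_j\ge\Delta\ge2k\ell$. We now use Part 1 of Lemma~\ref{lem:sampler} and the identities \eqref{eq:balance}. In the unmasked case, Part 2 of Lemma~\ref{lem:mass} gives $W=O(\ell\sqrt n\,\tau)$, so
\begin{align*}
\frac{\lambda W}S=O\Big(\frac{\ell\,n^{u+1/2+\kappa/2}}S\,\theta\Big)=O(\theta/\ell^4).
\end{align*}
In the causal case, Part 3 of Lemma~\ref{lem:mass} and $\sqrt n\le n/\sqrt S$ give $W=O(\ell^4n\tau/\sqrt S)$, so
\begin{align*}
\frac{\lambda W}S=O\Big(\frac{\ell^4n^{u+1+\kappa/2}}{S^{3/2}}\,\theta\Big)=O(\theta/\ell^{7/2}).
\end{align*}

\emph{The set $J_2$ is covered by $\textsc{Sample}(w^{(r)})$.}
We have $g_j\le n\zeta$ for all $j$. So if $J_2$ is nonempty, then $2^r<n$ and this sampler was run. Each $j\in J_2$ has $\wh g_j\ge t$, and thus $w_j^{(r)}=a_j$. Lemma~\ref{lem:transfer} gives $P_{ij}v_j\le Fv_j/D_j\le2Fa_j$, so we may take $\lambda=2F$. Every key with $\wh g_j\ge t$ has $g_j\ge t/2$. Therefore
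\begin{align*}
W\le\frac2t\sum_ja'_jg_j=\frac{2a'^\top Ga'}t,\qquad\frac{\lambda W}S=O\Big(\frac{\ell^2F^2\tau^2}{\theta S}\Big)=O(\theta/\ell^3),
\end{align*}
where the last two steps use \eqref{eq:aenergy} and \eqref{eq:scale}.

{\bf Proof of the Candidate Bound.}
We have $\sigma_i=(P\wt v)_iD_i/\wh D_i$. By \eqref{eq:degree}, \eqref{eq:coverage} and a union bound, with probability at least $1-1/n$ every $i$ with $y_i\ge\theta$ has $\sigma_i\ge\theta/(48\Delta)$.

On the other hand, $\E\sigma_i\le2(\ell+2)y_i$ for every $i$, by Part 1 of Lemma~\ref{lem:sampler}. By Markov's inequality, the expected number of tokens outside $\Top$ with $\sigma_i\ge\theta/(48\Delta)$ is
\begin{align*}
O(\ell\Delta\sqrt n\,\tau/\theta)=O(\ell\,n^{3/4+\kappa/2})=o(S),
\end{align*}
where the last step uses $\mu\ge1/2+u+\kappa/2$ and $u\ge1/3$. Thus, with probability $1-o(1)$, fewer than $S$ tokens reach this score. Then $\mathcal C$ contains every $i$ with $y_i\ge\theta$.

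{\bf Proof of the Error Bound.}
Every entry in $\Top\setminus\mathcal C$ is smaller than $\theta$. Hence
\begin{align*}
\|T-y\|_2^2=\|y\|_2^2-\|T\|_2^2\le\|y\|_2^2-\|y_{\Top\cap\mathcal C}\|_2^2\le\tau^2+k\theta^2=(1+\epsilon)\tau^2.
\end{align*}

{\bf Proof of the Success Probability.}
We used five events: the size of $U$, the degree estimates, the sketch estimates, coverage, and the candidate bound. Each fails with probability $o(1)$.
\end{proof}

\begin{remark}[Finite precision]\label{rem:bits}
For inputs with $O(\log n)$-bit entries, the analysis tolerates relative error $1/\poly(n)$ in every sum of nonnegative terms. The only other sums are in the Fourier sketch. They have at most $n$ terms of size at most $\zeta$, and they are needed only to additive accuracy $\Theta(t)$, where $t\ge\zeta$. So $O(\log n)$-bit floating point words suffice to find $\mathcal C$ and to report its entries with relative error $1/\poly(n)$. The lower bound below applies to such output as well, since it uses only the support of $T$.
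\end{remark}

\subsection{A General Result}

The first four passes only select candidates. This lets us treat all columns of $V$, signed values, and scores that are only approximately tied.

\begin{corollary}[An application of Theorem~\ref{thm:formal}]\label{cor:general}
Suppose that
\begin{itemize}
\item $Q,K,V\in\R^{n\times d}$, and $P'=D^{-1}A$ is their unmasked or causal attention matrix;
\item a point $x_i\in\R^d$ can be computed from each token;
\item there are numbers $r_i$ with $\big|\langle Q_{i,*},K_{j,*}\rangle/d+\|x_i-x_j\|_2^2-r_i\big|\le\Lambda$ for all $i,j$;
\item $\Lambda=o(\log n)$ is known, and $k/\epsilon=n^{o(1)}$.
\end{itemize}
Then five passes and $d^2\log(2d)\,n^{\mu_0+o(1)}$ words suffice to output, for each column $v$ of $V$, a $k$-sparse vector $T$. With probability $0.99$, all columns satisfy
\begin{align*}
\|T-P'v\|_2^2\le\tail_k(P'v)^2+\epsilon\tail_k(P'|v|)^2.
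\end{align*}
\end{corollary}
\begin{proof}
Let $P$ be the Gaussian attention matrix of the points $x_i$. Then $e^{-2\Lambda}P\le P'\le e^{2\Lambda}P$ entrywise. For each column, run $O(\log(2d))$ independent copies of the first four passes on $|v|$ with accuracy $\epsilon e^{-8\Lambda}$, and take the union of their candidate sets.

Put $\theta':=\sqrt{\epsilon/k}\,\tail_k(P'|v|)$. If $|(P'v)_i|>\theta'$, then $(P|v|)_i>e^{-4\Lambda}\sqrt{\epsilon/k}\,\tail_k(P|v|)$. So with probability $0.99$, every such $i$ is a candidate, in every column. In the fifth pass, evaluate $P'v$ on the candidates and keep the $k$ entries of largest absolute value. As before, the squared error is at most $\tail_k(P'v)^2+k\theta'^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use two standard facts about public-coin protocols with error $1/3$.
\begin{itemize}
\item \emph{Unique disjointness} \cite{ks92,raz92}. Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq[m]$ with $|\mathcal A\cap\mathcal B|\le1$. Deciding whether the sets meet takes $\Omega(m)$ bits.
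\item \emph{Indexing} \cite{knr99}. Alice holds $\mathcal A\subseteq[m]$ and Bob holds $b\in[m]$. If only Alice speaks, deciding whether $b\in\mathcal A$ takes $\Omega(m)$ bits.
\end{itemize}

Let $L:=\ln n$ and $d\ge C\log^3n$. By Hoeffding's inequality for random sign vectors, there are unit vectors $e_1,\dots,e_n\in\R^{d-5}$ with $|\langle e_a,e_b\rangle|\le1/L$ for $a\ne b$.

We describe the instances by points $x$ of norm $O(\sqrt L)$, and convert them to points of equal norm as follows. Round the coordinates of $x$ to multiples of $n^{-2}$. Append the largest multiple $t$ of $n^{-2}$ with $\|x\|_2^2+t^2\le n^2$. The remainder is $O(1/n)$ and is a multiple of $n^{-4}$. By Lagrange's four-square theorem, four more coordinates on the same grid make the norm exactly $n$. Squared distances change by $o(1)$, so kernel entries change by a factor $1+o(1)$. The values can be rounded with the same relative error. All estimates below tolerate these changes, so the inputs have $O(\log n)$-bit entries.

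\subsection{The Exponents Are Optimal}

\begin{theorem}[Formal version of the lower bound in Theorem~\ref{thm:informal}]\label{thm:lower}
Suppose that
\begin{itemize}
\item $d\ge C\log^3n$, $k=o(n/\log n)$, $\epsilon\in(0,1]$, and $\mu$ is as in Definition~\ref{def:exponents};
\item on every tied instance with $v\ge0$, a $p$-pass algorithm outputs an $O(k)$-sparse $T$ that satisfies \eqref{eq:goal} with probability $0.9$.
\end{itemize}
Then the algorithm uses $\Omega(n^\mu/p)$ bits.
\end{theorem}

\begin{proof}
{\bf The Instance.}
Let $\gamma:=(1+u)/2$ and $m:=\lfloor cn^\mu\rfloor$, where $c>0$ is a small constant. Given $\mathcal A,\mathcal B\subseteq[m]$, the stream consists of the following, in this order:
\begin{itemize}
\item a \emph{hub} of $n-|\mathcal A|-|\mathcal B|\ge n/2$ tokens at the origin, with value $0$;
\item for each $a\in\mathcal A$ in increasing order, a \emph{source} at $\gamma\sqrt L\,e_a$, with value $n^{(1-\gamma)^2}$;
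\item for each $b\in\mathcal B$ in increasing order, a \emph{probe} at $\sqrt L\,e_b$, with value $0$.
\end{itemize}
A probe $b$ is \emph{matched} if $b\in\mathcal A$. The kernel entry between a matched probe and its own source is $n^{-(1-\gamma)^2}$. The remaining entries between distinct points are
\begin{center}
\begin{tabular}{c|ccc}
 & hub & source & probe\\\hline
source & $n^{-\gamma^2}$ & $O(n^{-2\gamma^2})$ & $O(n^{-1-\gamma^2})$\\
probe & $n^{-1}$ & $O(n^{-1-\gamma^2})$ & $O(n^{-2})$
\end{tabular}
\end{center}

{\bf The Outputs.}
Probes have degree between $1$ and $3+o(1)$. Sources have degree at least $n^{1-\gamma^2}/2$. In the unmasked case, hub tokens have degree at least $n/2$. Therefore one source contributes
\begin{itemize}
\item at least $1/4$ to the output of its own probe, if that probe is present;
\item $O(n^{(1-\gamma)^2+\gamma^2-1})=O(n^{-(1-u^2)/2})$ to its own output;
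\item $O(n^{(1-\gamma)^2-1-\gamma^2})=O(n^{-1-u})$ to the output of any other token;
\item nothing to the hub, in the causal case.
\end{itemize}
So all entries of $y$ other than the matched probes are $o(1)$. Let $R^2$ be the sum of their squares. Let $n':=n$ in the unmasked case and $n':=m$ in the causal case. Then
\begin{align*}
R^2=O\big(m\,n^{u^2-1}+n'm^2n^{-2-2u}\big)=O(c\,n^\kappa)=O(ck/\epsilon),
\end{align*}
where the second step uses $\mu=1+\kappa-u^2$ and \eqref{eq:balance}.

Suppose that exactly $k$ probes are matched, so that $\tail_k(y)\le R$. If $T$ satisfies \eqref{eq:goal} and its support misses $q$ of them, then
\begin{align*}
q/16+R^2-o(k)\le\|T-y\|_2^2\le(1+3\epsilon)R^2.
\end{align*}
For small $c$ this gives $q\le k/10$.

{\bf The Reduction.}
Alice and Bob start from unique disjointness on $m-k+1$ elements. They add $k-1$ dummy elements to both sets, and apply a public random permutation of $[m]$ to obtain $\mathcal A$ and $\mathcal B$. They exchange the sizes of their sets and simulate the algorithm. Alice supplies the hub and the sources, and Bob supplies the probes. Bob then sends the $O(k)$ probes in the support of $T$. Alice accepts if one of them is a non-dummy element of $\mathcal A$.

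If the original sets are disjoint, Alice rejects. Otherwise exactly $k$ probes are matched. Given $(\mathcal A,\mathcal B)$, the non-dummy one is uniform among them and independent of $T$. So Alice accepts with probability at least $0.9\cdot0.9$. An algorithm with $s$ bits of space gives a protocol with $2ps+O(k\log n)$ bits. Since $k\log n=o(m)$, we conclude that $ps=\Omega(m)$.
\end{proof}

\subsection{The Assumptions Are Necessary}

\begin{theorem}\label{thm:necessary}
Let $d\ge C\log^3n$, $k=2$ and $\epsilon=1$. With or without the causal mask, achieving \eqref{eq:goal} with probability $0.9$ requires
\begin{itemize}
\item {\bf Part 1.} $\Omega(n)$ bits in one pass, for tied attention and $v\in\{0,1\}^n$;
\item {\bf Part 2.} $\Omega(n/p)$ bits in $p$ passes, for untied attention and $v\in\{0,1\}^n$;
\item {\bf Part 3.} $\Omega(n/p)$ bits in $p$ passes, for tied attention and signed $v$.
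\end{itemize}
\end{theorem}
\begin{proof}
Let $m:=\lfloor cn\rfloor$ and $f_a:=3\sqrt L\,e_a$. Each stream starts with a hub of value $0$ at the origin, which pads its length to $n$.

{\bf Proof of Part 1.}
Alice supplies a token of value $0$ at $f_a$ for each $a\in\mathcal A$. Bob supplies a last token of value $1$ at $f_b$. Then $\tail_2(y)=o(1)$, so $T_n=y_n+o(1)$. We have $y_n=1/2+o(1)$ if $b\in\mathcal A$, and $y_n=1-o(1)$ otherwise. This solves indexing.

{\bf Proof of Part 2.}
Each token now has a query point and a key point, and the score is minus their squared distance. After the hub come $m$ public tokens with query $0$, key $f_a$ and value $0$. Alice supplies query $0$, key $f_a$ and value $1$ for each $a\in\mathcal A$. Bob supplies query $f_b$, key $0$ and value $0$ for each $b\in\mathcal B$. The output is $1/2+o(1)$ at Bob's token for a common element, and $O(n^{-8})$ everywhere else. So $T$ solves unique disjointness.

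{\bf Proof of Part 3.}
Use the instance of Theorem~\ref{thm:lower} with $u=0$, $\gamma=1/2$ and no dummy elements. Alice multiplies the value of each source by an independent random sign. The cross terms vanish in expectation, so
\begin{align*}
\E R^2=O(m\,n^{-1}+n\cdot m\,n^{-2})=O(c).
\end{align*}
At a matched probe, the other sources contribute a term with second moment $O(1/n)$. For small $c$, with probability $0.99$ we have $R\le1/20$, and a matched probe has $|y_i|\ge1/5$. Then \eqref{eq:goal} forces this probe into the support of $T$, and the same protocol solves unique disjointness.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sparse formulation of \cite{alsy23} makes tied self-attention tractable in sublinear space at every temperature and in every dimension. For nonnegative values and small $k/\epsilon$, the optimal space exponents are $\sqrt3/2$ without a mask and $8/9$ with the causal mask. Two questions remain open. One pass needs linear space and five passes attain these exponents, but we do not know what two, three or four passes can do. Also, our lower bound uses dimension $\Theta(\log^3n)$, and the exponents may be smaller when $d=O(\log n)$.

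\end{document}
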